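# HILBERT STRATIFICATION: VARIANCE AND CONCENTRATION FROM A SINGLE ESTIMATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sorting a sample along a Hilbert curve and drawing one test point from each consecutive block keeps training and test averages close. The main theorem of the Hilbert Split paper makes this precise with a variance bound and a separately proved Bernstein bound. We prove both with one calculation. The variance estimate holds for any independent draws within the blocks, and exponential reweighting preserves independence, so the same estimate also controls the tails. The proof starts from the defining property of the curve and uses no cited locality or concentration theorem. It gives a stronger statement, with a Gaussian tail, smaller constants, and no restriction on the range of the summary.

## 1 INTRODUCTION

A held-out average is informative only if it depends little on which observations were held out. Anonymous Authors (2026), henceforth HS, control this dependence by cutting a Hilbert-sorted sample in $[0,1]^d$ into $m$ strata and drawing one test point from each. Their main result, HS Theorem 2.3, makes two claims about a Lipschitz summary.

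1. **Variance of the subset averages.** The weighted training and test averages have variance $O(m^{-1-2/d})$.
2. **Concentration of their difference.** The gap between the two averages obeys an explicit exponential tail bound.

HS derive the first claim from a cited locality bound, Popoviciu's inequality, and concavity. The second takes a further argument: they bound the summands uniformly, apply Bernstein's inequality to each subset, and combine the results.

This further argument can be dropped. The variance is small because the strata are small, whatever the selection probabilities inside them. The second derivative of the log moment generating function is a variance under different selection probabilities. One estimate of this derivative therefore gives the first claim when evaluated at zero and the second when integrated twice.

The ingredients are classical, and our contribution is their reduction to a single estimate. The closest earlier result is the variance bound for Hilbert-ordered resampling of Li et al. (2022, Theorem 3), which improved on Gerber et al. (2019) and which HS adapt. We keep the concavity step of that argument. Our geometric lemma is the two-cube argument in He & Owen (2016, Theorem 2.1), stated for a radius. Bounding a reweighted variance by centering at a fixed point is the textbook proof of Hoeffding's lemma (Hoeffding, 1963; Boucheron et al., 2013, Lemma 2.2; see also Maurer, 2012). Kunsch & Rudolf (2018, Theorem 3.9) apply Hoeffding's inequality to stratified integration on a regular grid. We know of no earlier proof of the full training–test theorem other than that of HS.

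Section 2 states the result, checks that it contains HS Theorem 2.3, and compares the arguments. Appendix A gives the proofs, including a short proof of the Wasserstein theorem of HS.

## 2 STATISTICAL PROPERTIES OF HILBERT STRATIFICATION

Fix $D_1,\dots,D_n\in[0,1]^d$ and an integer $1\le m\le n/2$, and put $\rho=m/n$. For a summary $\phi$, let $\bar\phi_D=n^{-1}\sum_i\phi(D_i)$. Only the choice of test points is random.

### 2.1 HILBERT ORDERING AND ENCLOSING BALLS

A Hilbert curve $H:[0,1]\to[0,1]^d$ is constructed to have the following property (He & Owen, 2016, Section 2). We use nothing else about it.

**(H)** For each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, cut $[0,1]$ into closed intervals of length $\varepsilon^d$. Then $H$ maps each interval onto a subcube of side $\varepsilon$, and the cubes of consecutive intervals share a $(d-1)$-dimensional face.

**Lemma 2.1 (Enclosing balls).** *The image under $H$ of an interval of length $\ell$ lies within distance $\sqrt{d+3}\,\ell^{1/d}$ of some point of $[0,1]^d$.*

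Choose any $u_i$ with $H(u_i)=D_i$, for instance by the right inverse used in HS, and relabel so that $u_1\le\dots\le u_n$. With $s_b=\lfloor bn/m\rfloor$, the strata are $C_b=\{s_{b-1}+1,\dots,s_b\}$ for $b=1,\dots,m$. Their sizes $p_b$ satisfy $2\le p_b\le n/m+1$. Draw $J_b$ uniformly from $C_b$, independently over $b$. The test set is $T=\{J_1,\dots,J_m\}$, the training set $R$ is its complement, and their weighted averages are

$$
\widehat\phi_T=\frac1n\sum_b p_b\,\phi(D_{J_b}),\qquad
\widehat\phi_R=\frac1n\sum_b\frac{p_b}{p_b-1}\sum_{i\in C_b\setminus\{J_b\}}\phi(D_i).
\tag{1}
$$

### 2.2 GAUSSIAN BOUNDS FOR THE TRAINING–TEST GAP

**Theorem 2.2 (Variance and Gaussian concentration).** *Let $d\ge2$, let $\phi:[0,1]^d\to\mathbb R$ be $L$-Lipschitz with $L>0$, and set $v=(d+3)L^2m^{-1-2/d}$. Both averages in (1) have mean $\bar\phi_D$, and*

$$
\operatorname{Var}(\widehat\phi_T),\ \operatorname{Var}(\widehat\phi_R)\le(1+\rho)^2v.
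\tag{2}
$$

*Moreover, for all $t>0$,*

$$
\mathbb P\{|\widehat\phi_T-\widehat\phi_R|\ge t\}\le2\exp\left[-\frac{t^2}{2(1+3\rho)^2v}\right].
\tag{3}
$$

**Corollary 2.3 (Hölder summaries).** *If instead $|\phi(x)-\phi(z)|\le L\|x-z\|_2^\alpha$ with $0<\alpha\le1$, then (2) and (3) hold with $v=(d+3)^\alpha L^2m^{-1-2\alpha/d}$.*

### 2.3 COMPARISON WITH THE ORIGINAL THEOREM

HS Theorem 2.3 also assumes $0\le\phi\le1$. It bounds the two variances by $(1+2\rho)^2v$, which follows from (2). Its tail bound is

$$
\begin{aligned}
&4\exp\left[-\frac{n^2t^2/8}{(\rho^{-1}+2)^2(d+3)L^2m^{1-2/d}+(nt/6)(\rho^{-1}+2)}\right]\\
&\qquad=4\exp\left[-\frac{t^2}{8(1+2\rho)^2v+4(1+2\rho)t/(3m)}\right],
\end{aligned}
\tag{4}
$$

where the equality uses $(\rho^{-1}+2)/n=(1+2\rho)/m$. Since $2(1+3\rho)^2\le8(1+2\rho)^2$, the bound (3) is smaller than (4) for every $t>0$. If $L=0$, both averages equal the same constant and there is nothing to prove. Theorem 2.2 thus contains HS Theorem 2.3 at full strength, and Corollary 2.3 likewise contains HS Corollary 2.4.

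The gain goes beyond constants. For fixed $d$ and $L$ and for $t$ of order $m^{-1/d}$, the exponent in (3) has order $m$, while that in (4) has order $m^{1-1/d}$.

The two proofs compare as follows.

| Step | HS | This paper |
|---|---|---|
| Size of a stratum | Cited locality theorem | Derived from (H) |
| Variance within a stratum | Cited inequality of Popoviciu | Distance to a center |
| Sum over strata | Concavity | Concavity |
| Tail | Uniform bound on summands, Bernstein's inequality twice, union over the two subsets | The variance estimate, integrated twice |

One could also reach (3) by citing Hoeffding's inequality. The proof of that inequality would repeat the variance calculation already needed for (2). Here the calculation is done once, in display (6).

## 3 CONCLUSION

The variance and tail bounds for Hilbert stratification follow from one inequality, valid for all independent selections within the strata. Using it at this level of generality removes the separate concentration argument, along with the range assumption and the linear term that argument introduced. Like the original theorem, the result concerns randomized selection and a fixed summary.

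## REPRODUCIBILITY STATEMENT

Appendices A.1 and A.2 contain the entire proof of Theorem 2.2. Beyond (H), they use only basic properties of variance, one-variable calculus, and Markov's inequality. Numbered references to earlier articles follow their arXiv versions.

## A PROOFS AND A FURTHER CONSEQUENCE

### A.1 ENCLOSING BALLS

*Proof of Lemma 2.1.* The case $\ell=0$ is trivial. Otherwise choose $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\ell^{1/d}\le\varepsilon<2\ell^{1/d}$. Since $\ell\le\varepsilon^d$, the interval is covered by at most two consecutive intervals from (H). Its image therefore lies in a box inside $[0,1]^d$ with sides at most $2\varepsilon,\varepsilon,\dots,\varepsilon$. Every point of this box is within $\frac\varepsilon2\sqrt{d+3}<\sqrt{d+3}\,\ell^{1/d}$ of its center. □

### A.2 VARIANCE AND GAUSSIAN CONCENTRATION

*Proof of Theorem 2.2.* Let $\bar\phi_b$ be the average of $\phi(D_i)$ over $C_b$, and put $\xi_b=\phi(D_{J_b})-\bar\phi_b$, so that $\mathbb E\xi_b=0$. The training values in $C_b$ sum to $(p_b-1)\bar\phi_b-\xi_b$. Hence

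$$
\widehat\phi_T-\bar\phi_D=\frac1n\sum_bp_b\,\xi_b,\qquad
\widehat\phi_R-\bar\phi_D=-\frac1n\sum_b\frac{p_b}{p_b-1}\,\xi_b,
\tag{5}
$$

and both averages are unbiased. Since $p_b/(p_b-1)\le2\le p_b\le n/m+1$, each error in (5) has the form

$$
S=\sum_bw_b\xi_b,\qquad |w_b|\le c/m,
$$

with $c=1+\rho$. Their difference has this form with $c=1+3\rho$.

Put $u_0=0$ and $\ell_b=u_{s_b}-u_{s_{b-1}}$, so that $\sum_b\ell_b\le1$. By Lemma 2.1, the observations of stratum $b$ lie within $\sqrt{d+3}\,\ell_b^{1/d}$ of a point $z_b\in[0,1]^d$.

For $\lambda\in\mathbb R$, let $\psi(\lambda)=\log\mathbb Ee^{\lambda S}$, and let $\mathbb P_\lambda$ give each outcome in the finite set $C_1\times\dots\times C_m$ a probability proportional to $e^{\lambda S}$. Differentiating the finite sum gives $\psi'(\lambda)=\mathbb E_\lambda S$ and $\psi''(\lambda)=\operatorname{Var}_\lambda S$. Because $e^{\lambda S}=\prod_be^{\lambda w_b\xi_b}$, the draws $J_b$ remain independent under $\mathbb P_\lambda$. Therefore

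$$
\begin{aligned}
\psi''(\lambda)=\sum_bw_b^2\operatorname{Var}_\lambda\phi(D_{J_b})
&\le\frac{c^2}{m^2}\sum_b\mathbb E_\lambda\big[\{\phi(D_{J_b})-\phi(z_b)\}^2\big]\\
&\le\frac{c^2(d+3)L^2}{m^2}\sum_b\ell_b^{2/d}\ \le\ c^2v.
\end{aligned}
\tag{6}
$$

The first inequality holds because the mean minimizes mean squared deviation, and the second is the Lipschitz condition. The third uses concavity of $x^{2/d}$, which gives $m^{-1}\sum_b\ell_b^{2/d}\le m^{-2/d}$.

At $\lambda=0$, (6) reads $\operatorname{Var}S\le c^2v$, which proves (2). Since $\psi(0)=\psi'(0)=0$, integrating (6) twice gives $\psi(\lambda)\le c^2v\lambda^2/2$ for all real $\lambda$. Markov's inequality with $\lambda=t/(c^2v)$ now yields

$$
\mathbb P\{|S|\ge t\}\le e^{-\lambda t}\big(e^{\psi(\lambda)}+e^{\psi(-\lambda)}\big)\le2e^{-t^2/(2c^2v)},
$$

which proves (3). □

*Proof of Corollary 2.3.* The squared deviation in (6) is now at most $(d+3)^\alpha L^2\ell_b^{2\alpha/d}$, and $x^{2\alpha/d}$ is concave. The rest of the proof is unchanged. □

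### A.3 WASSERSTEIN DISTANCE

This subsection is not needed for Theorem 2.2. Let $\mu_T$ and $\mu_R$ be the unweighted empirical measures of the two subsets. HS Theorem A.2 states that $W_p(\mu_T,\mu_R)\le4\sqrt{d+3}\,m^{-1/q}$, where $q=\max\{p,d\}$. Its proof couples each subset to the full sample, with a case analysis at stratum boundaries. Coupling the two subsets directly avoids those cases. The idea of matching in Hilbert order appears in Bernton et al. (2019) and Li et al. (2022, Theorem 4).

**Theorem A.1 (Wasserstein distance).** *For every $p\ge1$ and every choice of one test point per stratum,*

$$
W_p(\mu_T,\mu_R)\le2\sqrt{d+3}\,\{(1-\rho)m\}^{-1/q},\qquad q=\max\{p,d\}.
$$

This contains the bound of HS because $(1-\rho)^{-1/q}\le2$.

*Proof.* Let $F_T$, $F_R$ and $F_D$ be the empirical distribution functions of the $u_i$ over the test, training and full samples. Suppose $F_D(u)=j/n$. If $j=0$, then $F_T(u)=0$. If $j\in C_b$, then $j/n$ and $F_T(u)$ both lie in $[(b-1)/m,\,b/m]$. Since $F_D=\rho F_T+(1-\rho)F_R$, it follows that

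$$
|F_T-F_R|=\frac{|F_T-F_D|}{1-\rho}\le\frac1{(1-\rho)m}.
$$

Let $U$ and $V$ be the quantiles of $F_T$ and $F_R$ at a common uniform random level. Then $H(U)\sim\mu_T$ and $H(V)\sim\mu_R$. The probability that exactly one of $U,V$ is at most $u$ equals $|F_T(u)-F_R(u)|$. Integrating over $u\in[0,1]$ gives $\mathbb E|U-V|\le\{(1-\rho)m\}^{-1}$.

By Lemma 2.1, $\|H(U)-H(V)\|_2\le2\sqrt{d+3}\,|U-V|^{1/d}$. Since $q\ge p$ and $|U-V|^{q/d}\le|U-V|$,

$$
W_p(\mu_T,\mu_R)^q\le\mathbb E\|H(U)-H(V)\|_2^q\le\big(2\sqrt{d+3}\big)^q\,\mathbb E|U-V|\le\frac{\big(2\sqrt{d+3}\big)^q}{(1-\rho)m}.\qquad\square
$$
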